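\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dr}[2]{\mathrm{D}_\infty(#1\,\|\,#2)}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\DLap}{DLap}
\DeclareMathOperator{\GDL}{GDL}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
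\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{Infinitely Divisible Noise for Differential Privacy:\\
Sub-Logarithmic Loss for Every Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely divisible noise can be generated by any number of parties acting
independently, which makes it a basic tool of distributed differential privacy.
Harrison and Manurangsi showed that for a scalar query it is optimal up to a
constant factor. We prove a counterpart for arbitrary vector queries. Let
$\eps\le1$, and suppose that one individual can change the answer in at most $N$
ways. For \emph{every} $\eps$-DP additive noise $Z$, there is an infinitely
divisible $\eps$-DP noise $X$ with
\[
\Cov(X)\preceq(\log N)^{o(1)}\cdot\Cov(Z).
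\]
In particular, on every workload of linear queries over a universe of size $N$,
distributed noise comes within a factor $(\log N)^{o(1)}$ of the MSE of the best
central mechanism. The noise is a Gaussian plus discrete Laplace variables along
a dictionary of directions. Behind the result is a structure theorem: if any
noise of bounded covariance hides a set of shifts, then these shifts are short
combinations of vectors from a small dictionary. This also gives a converse, up
to a factor $(\log N)^{o(1)}$, to the \v{S}id\'ak--Gluskin volume bound for
symmetric polytopes with $N$ vertices.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can depend
on one individual. We work with its pure form.

\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is $\eps$-DP if $\Pr[M(x)\in U]\le e^\eps\Pr[M(x')\in U]$ for all
neighboring datasets $x,x'$ and all measurable sets $U$.
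\end{definition}

For a query $q$ with values in $\R^d$, the noise addition mechanism releases
$q(x)+Z$. Its privacy is governed by the \emph{difference set} $S$ of possible
values of $q(x)-q(x')$. For a workload of linear queries given by a $d\times N$
matrix acting on histograms, $S$ is the set of columns, up to sign.

A noise is \emph{infinitely divisible} if, for each $n$, it is a sum of $n$
i.i.d.\ shares. Each party can then add its own share before secure aggregation,
and nobody has to be trusted with the whole noise. How much accuracy does this
requirement cost? For scalar queries, Harrison and Manurangsi~\cite{HM25} showed
that it costs only a constant factor in mean squared error (MSE). In high
dimension, however, the best known mechanisms sample from convex bodies built
from $S$, and there is no evident way to split such a sample into independent
shares. We show that, whatever the geometry of $S$, the cost is smaller than
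every positive power of $\log|S|$.

\subsection{Related work}

Divisible noise for secure aggregation is surveyed in~\cite{GX17}. Pagh and
Stausholm~\cite{PS22} gave the first continuous example whose error decays
exponentially in $\eps$. The optimal rate is attained by the multi-scale discrete
Laplace (MSDLap) mechanism of~\cite{HM25}, and an appendix there adapts it to a
finite difference set by using one discrete Laplace variable per difference.
That is our starting point. Applied directly to vectors, it pays for every
element of $S$, and its MSE can be polynomially far from optimal.

For vector queries, Hardt and Talwar~\cite{HT10} introduced the $K$-norm
mechanism. Its recursive version is within $O(\log^2d)$ of the optimal
MSE~\cite{BDKT12}; see also~\cite{NTZ13}. These mechanisms come with no
divisibility guarantee. The Laplace matrix mechanism~\cite{LHRMM10} is divisible,
but has no comparable optimality guarantee. We are not aware of a published
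polylogarithmic bound for divisible noise on all workloads.

Natural arguments stop at a logarithm. A union bound over $S$ loses $\log N$
(Remark~\ref{rem:union}). One can try to replace it by the Gaussian width of $S$,
using Talagrand's convex hull theorem~\cite{Tal87}. Bizeul~\cite{Biz26} and
Paouris and Pathak~\cite{PP26} recently determined how far width can be from
volume in the best position. The ratio is $\sqrt{\log d}$, that is, $\log d$ in
MSE, and the cross-polytope already attains it. To do better one has to discover
the building blocks of $S$, which need not resemble its elements. Geometrically,
one has to show that the volume bound that comes from \v{S}id\'ak's
inequality~\cite{Sid67,Glu89} is always nearly tight. Tightness of bounds of this
kind is delicate even in single examples: for the Brownian sheet it was a
long-standing conjecture, settled in~\cite{BNU26}.

\subsection{Our contributions}

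\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|c|l|}
\hline
Mechanism & Queries & MSE / optimum & Inf.\ Div. & Reference\\
\hline
MSDLap ($\eps\ge1$) & scalar & $O(1)$ & yes & \cite{HM25}\\
Recursive $K$-norm & all workloads & $O(\log^2d)$ & -- & \cite{HT10,BDKT12}\\
Union bound & all workloads & $O(\log N)$ & yes & Remark~\ref{rem:union}\\
\textbf{Dictionary} & all workloads & $(\log N)^{o(1)}$ & yes & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Loss relative to the best $\eps$-DP noise. The last three rows are for
$\eps\le1$.}
\end{table}

For $N\ge100$, let
$R(N)=\exp\bigl(C\sqrt{\log\log N\cdot\log\log\log N}\bigr)=(\log N)^{o(1)}$,
where $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $S\subset\R^d$ have at most $N$ elements, and let $0<\eps\le1$. Let $Z$ be any
noise with finite second moments that is $\eps$-DP for $S$. Then there is a
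centered, infinitely divisible noise $X$ that is $\eps$-DP for $\conv(\pm S)$ and
satisfies $\Cov(X)\preceq R(N)\Cov(Z)$.
\end{theorem}

The comparison is between matrices, so it holds for every quadratic loss at once.
When $N$ is polynomial or quasi-polynomial in $d$, the loss is $(\log d)^{o(1)}$.
The theorem is an existence statement, and we do not claim that $X$ can be found
in polynomial time.

In Section~\ref{sec:mech}, we define the mechanism and reduce
Theorem~\ref{thm:main} to a structure theorem. In Section~\ref{sec:pot}, we turn
$Z$ into convex potentials that grow quadratically near the origin but only
linearly along $S$. In Section~\ref{sec:weak}, we show that all vectors on which
a potential is small correlate with one small dictionary. In
Section~\ref{sec:exact}, we boost this correlation to an exact representation of
$S$. Finally, Section~\ref{sec:app} treats general mechanisms for linear queries
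and volumes of polytopes.

\section{Preliminaries}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm. The letter $G$ denotes a standard
Gaussian vector independent of everything else. Put
\[
k=\max\{\lceil\log N\rceil,k_0\},\qquad
\Gamma=\exp\bigl(\sqrt{\log k\cdot\log\log k}\bigr),
\]
where $k_0$ is a large absolute constant. All constants in $O(\cdot)$ are
absolute, and $k_0$ is chosen after them. In particular, each quantity of the
form $\Gamma^{O(1)}$ below is at most $k^{1/10}$. We often use the reverse Markov
inequality: if $Y\le b$ and $\E Y\ge a+g$ with $a,g\ge0$, then
$\Pr[Y\ge a]\ge g/b$.

\paragraph{Distributions.}
The discrete Laplace distribution $\DLap(a)$ has mass proportional to $e^{-a|j|}$
at $j\in\Z$, and variance $1/(\cosh a-1)$. Its convolution power of order
$\beta\in(0,1]$ is the generalized discrete Laplace distribution $\GDL(\beta,a)$,
which is $(a+\log\frac1\beta)$-DP for unit shifts~\cite{HM25}.

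\paragraph{Max divergence and differential privacy.}
Let $\dr{U}{V}$ be the logarithm of the essential supremum of the density of $U$
with respect to $V$. A noise $Z$ is \emph{$\eps$-DP for $S$} if
$\dr{Z\pm t}{Z}\le\eps$ for all $t\in S$. Gaussian smoothing turns privacy for one
shift into a bound on a derivative.

\begin{lemma}\label{lem:score}
If $V$ is $\lambda$-DP for $\{u\}$ and $f$ is the density of $V+\sigma G$, then
$|\ip{\nabla\log f}{u}|\le\lambda+|u|^2/(2\sigma^2)$ everywhere.
\end{lemma}
\begin{proof}
The function $\log f(x)+|x|^2/(2\sigma^2)$ is convex. Hence
$\lambda\ge\log f(x\pm u)-\log f(x)\ge\pm\ip{\nabla\log f(x)}{u}-|u|^2/(2\sigma^2)$.
\end{proof}

\paragraph{Gaussian tools.}
The logarithmic Sobolev and transportation inequalities~\cite{Gro75,Tal96} give,
for $\gamma=N(a,I)$,
\begin{equation}\label{eq:T2}
W_2(\nu,\gamma)^2\le\int\Bigl|\nabla\log\frac{d\nu}{d\gamma}\Bigr|^2d\nu .
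\end{equation}
If $\mathcal U$ is a finite subset of the unit ball, the dual Sudakov
inequality~\cite{PT86} covers the unit ball by
$\exp(O(\delta^{-2}\log(2|\mathcal U|)))$ sets of diameter at most $\delta$ in the
seminorm $\max_{v\in\mathcal U}|\ip{\cdot}{v}|$.

\paragraph{Poisson tools.}
Let $P=(P_f)_{f\in\cF}$ be independent Poisson variables with means $\beta_f$,
and let $g(P)$ be a square-integrable vector. Put $D_fg(n)=g(n+\one_f)-g(n)$ and
$\hat g(h)=\E(\prod_{f\in h}D_f)g(P)$ for $h\subseteq\cF$. By the chaos
expansion~\cite[Chapter 18]{LP17},
\begin{equation}\label{eq:chaos}
\E g(P+\one_c)=\sum_{h\subseteq c}\hat g(h),\qquad
\sum_{h\ne\emptyset}\Bigl(\prod_{f\in h}\beta_f\Bigr)\hat g(h)\hat g(h)^\top
\preceq\Cov g(P).
\end{equation}
Suppose that $P=P'+P''$ for independent Poisson vectors with
$\E P'_f\le\tau\beta_f$ for all $f$. The same expansion gives
\begin{equation}\label{eq:thin}
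\Cov\E[g(P)\mid P']\preceq\tau\Cov g(P).
\end{equation}

\section{The dictionary mechanism}\label{sec:mech}

Our noise is an MSDLap noise in which the differences are replaced by a
dictionary. The dictionary obeys a matrix form of Kraft's inequality.

\begin{definition}
A \emph{dictionary} $\cD$ is a finite family of \emph{atoms} $(v,\ell)$, with
$v\in\R^d$, $|v|\le1$ and \emph{length} $\ell\ge\log k$, such that
$\sum e^{-\ell}vv^\top\preceq I$. We put
\[
\|t\|_\cD=\inf\Bigl\{\sum|\alpha_v|\sqrt\ell:\ t=\sum\alpha_vv\Bigr\},\qquad
B(\cD,A)=\Bigl\{z:\ |\ip zv|\le\sqrt{\ell/A}\ \text{ for all }(v,\ell)\in\cD\Bigr\}.
\]
\end{definition}

\begin{observation}\label{obs:merge}
A union of $k^{O(1)}$ dictionaries becomes a dictionary when all lengths are
multiplied by $O(1)$.
\end{observation}

\begin{theorem}\label{thm:noise}
Let $X_\cD=G+\sum_{(v,\ell)\in\cD}\sqrt\ell\,\xi_v\,v$, where the
$\xi_v\sim\DLap(2\ell)$ are independent. Then $X_\cD$ is infinitely divisible,
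$\dr{X_\cD+t}{X_\cD}\le3\|t\|_\cD$ for all $t$, and $\Cov(X_\cD)\preceq2I$.
\end{theorem}
\begin{proof}
Each summand is infinitely divisible, so the sum is too.

\emph{(Privacy)} The discrete part is $2\ell$-DP for $\{\sqrt\ell\,v\}$ because
one of its independent summands is. By Lemma~\ref{lem:score}, the density $f$ of
$X_\cD$ satisfies $|\ip{\nabla\log f}{v}|\le3\sqrt\ell$. By linearity,
$|\ip{\nabla\log f}{t}|\le3\|t\|_\cD$.

\emph{(Accuracy)} We have $\ell/(\cosh2\ell-1)\le e^{-\ell}$, so the discrete part
has covariance at most $I$.
\end{proof}

\begin{remark}
The share of one of $n$ parties uses $N(0,I/n)$ and $\GDL(1/n,2\ell)$. If only a
fraction $\beta$ of the shares is added, the same proof gives the bound
$3\|t\|_\cD/\beta$. Thus dropouts degrade $\eps$ to $\eps/\beta$.
\end{remark}

The main work is to prove that a good dictionary exists.

\begin{theorem}[Structure theorem]\label{thm:structure}
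Let $S$ span $\R^d$, with $|S|\le N$. Suppose that for some $\eps\in(0,1]$, a
centered noise $Z$ with $\Cov(Z)=I$ is $\eps$-DP for $8\eps S$. Then there is a
dictionary $\cD$ with $\|t\|_\cD\le\Gamma^{O(1)}$ for all $t\in S$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Center $Z$. Privacy forces $S$ to lie in the range of $\Cov(Z)$, so after a linear
change of coordinates on this range we may assume $\Cov(Z)=I$. Projecting $Z$
orthogonally, we may also assume that $S$ spans the space. Apply
Theorem~\ref{thm:structure} to $S/(8\eps)$, and let $M=\Gamma^{O(1)}$ be the
resulting bound. By Theorem~\ref{thm:noise}, $X=24M\cdot X_\cD$ is $\eps$-DP for
$\conv(\pm S)$, and $\Cov(X)\preceq O(M^2)I$.
\end{proof}

Sections~\ref{sec:pot}--\ref{sec:exact} are set under the hypotheses of
Theorem~\ref{thm:structure}. Note that $d\le N\le e^k$. Also $|t|\le1$ for
$t\in S$. Indeed, if $u=8\eps t$ and $\varphi$ is the density of $Z+u$ with respect
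to $Z$, then $|u|^2=\E[\ip Zu(\varphi(Z)-1)]\le|u|(e^\eps-1)$, so $|u|\le2\eps$.

\begin{remark}\label{rem:union}
The directions of any $N$ vectors, each given length $k$, form a dictionary. Using
$S$ itself gives $\|t\|_\cD\le\sqrt k$, and hence Theorem~\ref{thm:main} with loss
$O(\log N)$.
\end{remark}

\section{From private noise to convex potentials}\label{sec:pot}

The noise $Z$ may be very irregular. We use it only to build the following
smooth objects.

\begin{definition}
A \emph{potential} is a function $\Phi(u)=\E[\Lambda(G+u)-\Lambda(G)]$, where
$\Lambda$ is convex and $\nabla\Lambda$ is $1$-Lipschitz, such that
$\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)\succeq I/7$.
\end{definition}

A potential is convex and nonnegative, and its gradient is $1$-Lipschitz. Its
Hessian $\E[\nabla\Lambda(G+u)G^\top]$ is $1$-Lipschitz in operator norm.
Consequently,
\begin{equation}\label{eq:basic}
|\nabla\Phi|^2\le2\Phi,\qquad\Phi(u+u')\le2\Phi(u)+|u'|^2,\qquad
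\Phi(u)\ge|u|^2/28\ \text{ if }\ |u|^2\le1/200 .
\end{equation}

\begin{proposition}\label{prop:pot}
Let $W$ be any random vector with $\E WW^\top\preceq I$. There is a convex
$\Lambda$ with $1$-Lipschitz gradient such that
$\Cov\nabla\Lambda(G+W)\preceq20I$, the function
$\Phi(u)=\E[\Lambda(G+W+u)-\Lambda(G+W)]$ is a potential, and $\Phi(st)\le|s|$ for
all $t\in S$ and $s\in\R$.
\end{proposition}

The freedom to choose the background $W$ will be essential in
Section~\ref{sec:exact}. We also need two estimates. The first says that
components with very different covariances do not interact. The second says that
$\Phi$ looks quadratic to a random vector that is rarely correlated with any
fixed direction.

\begin{lemma}\label{lem:hermite}
Let $\Phi$ be a potential and let $p\le k^3$.
\begin{enumerate}
\item[(a)] Let $h,b$ be random vectors, possibly dependent, with values in a
$D$-dimensional subspace and in its orthogonal complement respectively. If
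$|h|^2+|b|^2\le p$ and $\E bb^\top\preceq\lambda I$, then
\[
\bigl(\E[\Phi(h+b)-\Phi(h)-\Phi(b)]\bigr)^2\le pe^p\sqrt{D\lambda p}.
\]
\item[(b)] Let $w$ be a random vector in a $D$-dimensional subspace, with
$|w|^2\le p$. If $\Pr[|\ip wv|>k^{-20}]\le e^{-p}k^{-20}/D$ for every unit vector
$v$ in this subspace, then $\E\Phi(w)\ge\E|w|^2/14-1/k$.
\end{enumerate}
\end{lemma}

The proofs of Proposition~\ref{prop:pot} and Lemma~\ref{lem:hermite} are in
Appendix~\ref{app}.

\section{A dictionary for every potential}\label{sec:weak}

\begin{theorem}\label{thm:weak}
There are $A=\Gamma^{O(1)}$ and $\eta=\Gamma^{-O(1)}$ such that every potential
$\Phi$ has a dictionary $\cD$ with $\Phi(z)\ge\eta|z|^2$ for all $z\in B(\cD,A)$
satisfying $|z|\le k$.
\end{theorem}

We use induction on the radius. Fix $\Phi$, and call $(\cD,A,\eta)$ \emph{good up
to $q$} if $\Phi(z)\ge\eta|z|^2$ whenever $z\in B(\cD,A)$ and $|z|^2\le q$. In
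Lemmas~\ref{lem:back}--\ref{lem:step} we fix a triple that is good up to $q$, where
$1/200\le q\le k^2$, $1\le A\le\Gamma^{O(1)}$ and $\Gamma^{-O(1)}\le\eta\le1/28$. We
write
\[
B=B(\cD,A),\qquad p=\Gamma q\le k^3,\qquad J=\lceil32\log k\rceil .
\]

The idea is to take a random vector $z\in B$ on which $\Phi$ is very small, and to
run $J$ steps of proximal descent on $\Phi$. The vector barely moves, so by
Lemma~\ref{lem:hermite}(b) the endpoint often has a slight correlation with some
fixed direction. The induction hypothesis says that descent shrinks small
correlated components. Read backwards, the correlation therefore doubles at each
step until it is large, and this produces a new atom for $z$.

\subsection{Amplifying a correlation}

For a subspace $E$, let $\prox(z)$ be the minimizer of
$\Phi(x)+\frac\eta4|x-z|^2$ over $x\in B\cap E$. This map is nonexpansive and fixes
$0$. The next proof conditions on an event chosen by maximality, in the spirit of
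spread and container arguments~\cite{ALWZ21,CS24}.

\begin{lemma}\label{lem:back}
Let $w^-\in B\cap E$ be a finitely supported random vector with $|w^-|^2\le p$, and
let $w=\prox(w^-)$. Suppose that $\Pr[\ip w{v_0}\ge x]\ge\mu>0$ for a unit vector
$v_0\in E$ and some $x\ge k^{-21}$. Then there are $y\ge x$ and a unit vector
$v\in E$ such that
\[
\Pr[\ip{w^-}{v}\ge x^-]\ge\mu\exp\bigl(-100A(y^2-x^2)-(J/\eta)^{O(1)}p\bigr),
\]
where $x^-=2y$ if $y^2\le q/2$, and $x^-=(1-1/J)y$ otherwise.
\end{lemma}
\begin{proof}
Put $\delta=(\eta/(20J))^2\ge1/k$ and $\omega=4p+200\log k$. Call a pair $(v,y)$,
with $v\in E$ a unit vector and $y\ge x$, \emph{admissible} if
\[
\Pr[\ip wv\ge y]\ge\mu\exp\Bigl(-100A(y^2-x^2)-\frac{4\omega}\delta\log\frac yx\Bigr).
\]
The pair $(v_0,x)$ is admissible. By compactness there is an admissible pair
$(v,y)$ with $y$ maximal. Let $\cE=\{\ip wv\ge y\}$, and write $\Pr_\cE,\E_\cE$ for
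conditioning on $\cE$. The mean $a=\E_\cE w$ lies in $B$ and satisfies
$\ip av\ge y$.

\emph{Step 1: further conditioning barely enlarges the mean.} We claim that
\begin{equation}\label{eq:max}
|\E_\nu w|^2\le(1+2\delta)y^2
\quad\text{for every probability measure }\ \nu\le e^{4p}k^{176}\Pr\nolimits_\cE .
\end{equation}
Otherwise, let $v'$ be the direction of $\E_\nu w$ and let $y'=\sqrt{1+\delta}\,y$.
Reverse Markov gives $\nu[\ip w{v'}\ge y']\ge k^{-24}$, so
$\Pr_\cE[\ip w{v'}\ge y']\ge e^{-\omega}$. Since $\log(y'/y)\ge\delta/4$, the pair
$(v',y')$ is admissible, a contradiction. In particular, $|a|^2\le(1+2\delta)y^2$
and $|a-yv|^2\le2\delta y^2$.

\emph{Step 2: the gradient sees only the mean.} Work conditionally on $\cE$. Let
$U=w+G$, and let $r(\cdot,U)$ be the density of the posterior law of $w$ given $U$
with respect to its prior law. By convexity of $1/x$, we have
$\E_\cE\,r(w,U)\le\E_\cE\,e^{|w-w'|^2}\le e^{4p}$, where $w'$ is an independent
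copy of $w$. Hence the posterior mass $\beta(U)$ of $\{r>e^{4p}k^{100}\}$ has mean
at most $k^{-100}$. When $\beta(U)\le1/2$, we apply \eqref{eq:max} to the
posterior conditioned on the complement of this set. In all cases we get
$|\E_\cE[w\mid U]|^2\le(1+2\delta)y^2+2p\beta(U)$. As $|a|\ge y$, it follows that
\[
\E_\cE\bigl|\E_\cE[w\mid U]-a\bigr|^2\le3\delta y^2 .
\]
The left side is the integral in \eqref{eq:T2} for the law of $U$. Since
$\nabla\Lambda$ is $1$-Lipschitz, we obtain
$|\E_\cE\nabla\Phi(w)-\nabla\Phi(a)|\le\sqrt{3\delta}\,y$. Using Step 1,
$|\nabla\Phi(a)|\le|a|$ and $\ip{\nabla\Phi(a)}a\ge\Phi(a)$, we conclude that
\begin{equation}\label{eq:grad}
\E_\cE\ip{\nabla\Phi(w)}v\ge\Phi(a)/y-4\sqrt\delta\,y .
\end{equation}

\emph{Step 3: the constraints rarely push against $v$.} Inside $E$, the set $B$ is
given by constraints $\ip\cdot u\le\theta_u=\sqrt{\ell/A}$, where $u$ ranges over
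the projections of the atoms to $E$, with both signs. The optimality condition for
$w$ is
\begin{equation}\label{eq:kkt}
\tfrac\eta2(w^--w)=\mathrm{Proj}_E\nabla\Phi(w)+\sum_u\lambda_uu ,
\end{equation}
where $\lambda_u\ge0$, and $\lambda_u=0$ unless $u$ is tight at $w$. Pairing with
$w$ gives $\sum\lambda_u\theta_u\le p$, so $\sum\lambda_u\le k^4$.

Call $u$ \emph{opposing} if $\ip uv<-k^{-30}$. The dictionary inequality shows that
$\sum e^{-\ell}\le k^{60}$ over opposing $u$. If an opposing $u$ is tight and $\cE$
occurs, then $\ip w{yv+\theta_uu}\ge y^2+\theta_u^2\ge|yv+\theta_uu|^2$. So
$\Pr_\cE[u\text{ is tight}]<e^{-100\ell}$, since otherwise the direction of
$yv+\theta_uu$ would be admissible at level $(y^2+\ell/A)^{1/2}$. Thus some
opposing $u$ is tight with conditional probability at most $k^{-39}$, and
\[
\E_\cE\sum_u\lambda_u\ip uv\ge-k^4(k^{-30}+k^{-39})\ge-\sqrt\delta\,y .
\]
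Combining this with \eqref{eq:grad} and \eqref{eq:kkt},
\[
\E_\cE\ip{w^-}v\ge y\Bigl(1-\frac1{2J}+\frac{2\Phi(a)}{\eta y^2}\Bigr).
\]
If $y^2\le q/2$, then $|a|^2\le q$ and so $\Phi(a)\ge\eta y^2$. In both cases the
right side is at least $x^-+y/(2J)$. Reverse Markov gives
$\Pr_\cE[\ip{w^-}v\ge x^-]\ge k^{-24}$. We finish by using admissibility and
$y/x\le k^{23}$.
\end{proof}

\begin{lemma}\label{lem:predict}
Let $z\in B\cap E$ be a finitely supported random vector that always satisfies
$|z|^2\le p$ and $\Phi(z)<\frac\eta{16J}|z|^2$. There are a unit vector $v\in E$ and
$x\ge\sqrt{q/32}$ such that
\[
\Pr[\ip zv\ge x]\ge\frac1{\dim E}\exp\bigl(-O(A)x^2-(J/\eta)^{O(1)}p\bigr).
\]
\end{lemma}
\begin{proof}
Goodness forces $|z|^2>q$. Let $w_0=z$ and $w_i=\prox(w_{i-1})$. Then
$\frac\eta4\sum_{i\le J}|w_i-w_{i-1}|^2\le\Phi(z)-\Phi(w_J)$, so $|w_J-z|\le|z|/2$
by Cauchy--Schwarz. Hence $|w_J|^2\ge1/800$ and $\Phi(w_J)\le\Phi(z)\le|w_J|^2/28$.
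By Lemma~\ref{lem:hermite}(b), some unit vector $v_J\in E$ satisfies
\[
\Pr[\ip{w_J}{v_J}\ge x_J]\ge\frac{e^{-p}k^{-20}}{2\dim E},\qquad x_J=k^{-20}.
\]
Apply Lemma~\ref{lem:back} for $i=J,\dots,1$. It gives $y_i\ge x_i$ and
$x_{i-1}\ge(1-1/J)y_i$. As $(1-1/J)^J\ge1/4$, we have $x_i\ge k^{-21}$ and
$y_i\le4x_0$ throughout. If $y_i^2\le q/2$ for all $i$, then
$x_0\ge2^Jk^{-20}>\sqrt p$, which is impossible. So $x_0^2\ge q/32$. Finally,
\[
\sum_{i=1}^J(y_i^2-x_i^2)\le y_1^2+\sum_{i=2}^J(y_i^2-x_{i-1}^2)
\le16x_0^2+J\cdot\frac2J\cdot16x_0^2=48x_0^2 .\qedhere
\]
\end{proof}

\subsection{The induction step}

Put $\eta'=\eta/(160J)$. Call $z$ \emph{bad} if $z\in B$, $|z|^2\le p$ and
$\Phi(z)<\eta'|z|^2$. Bad vectors have $|z|^2>q$. We first exclude a fraction of
them. Lemma~\ref{lem:predict} loses a factor $\dim E$, so we apply it only on a
subspace where the covariance is fairly flat.

\begin{lemma}\label{lem:frac}
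There is $A'=O(A)+(\Gamma J/\eta)^{O(1)}$ such that, for every finitely supported
random bad vector $z$, some dictionary $\cD'$ satisfies
$\Pr[z\notin B(\cD',A')]\ge k^{-7}$.
\end{lemma}
\begin{proof}
Let $\Delta=2p+100\log k$ and $n_0=\lceil2/\eta'\rceil$. Group the eigenvalues of
$\E zz^\top$ into bands $(pe^{-(i+1)\Delta},pe^{-i\Delta}]$ for $0\le i\le2k$.
Discard all smaller eigenvalues. Also discard the bands in the residue class
modulo $n_0$ that has the least trace. The discarded component $z_0$ of $z$
satisfies $\E|z_0|^2\le\eta'\E|z|^2$. Write $z-z_0=z_1+z_2+\cdots$, where the $z_b$
correspond to the maximal runs of retained bands, in decreasing order of
eigenvalues.

Apply Lemma~\ref{lem:hermite}(a) to $z_b$ and $\sum_{b'>b}z_{b'}$. A discarded band
separates them, so $D\lambda\le pe^{-\Delta}$, and the expected interaction is at
most $pk^{-25}$. Summing over $b$ and using \eqref{eq:basic},
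\[
\sum_{b\ge1}\E\Phi(z_b)\le2\E\Phi(z)+\E|z_0|^2+k^{-20}\le5\eta'\sum_{b\ge1}\E|z_b|^2 .
\]
So at least half of $\sum_{b\ge1}\E|z_b|^2$ comes from the events
$\{\Phi(z_b)<10\eta'|z_b|^2\}$. There are at most $3k$ runs, so for some $b$ this
event has probability at least $4k^{-5}$. Let $E$ be the subspace of this run, and
let $D=\dim E$. If $z_b\notin B$ on half of the event, take for $\cD'$ the
projection of $\cD$ to $E$; any $A'\ge A$ works.

Otherwise, start from the part of the event on which $z_b\in B$. As long as what
remains of it has probability at least $k^{-5}$, apply Lemma~\ref{lem:predict} to
$z_b$ conditioned on it, and remove the event that the lemma provides. We obtain
disjoint events $\cE_i$ of total probability at least $k^{-5}$, and numbers
$x_i\ge\sqrt{q/32}$, such that
\[
m_i=\E[z_b\mid\cE_i]\ \text{ has }\ |m_i|\ge x_i,\qquad
\Pr[\cE_i]\ge e^{-\ell_i}/D,\qquad
\ell_i=O(A)x_i^2+(J/\eta)^{O(1)}p .
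\]
Let $v_i=m_i/|m_i|$. By Jensen's inequality,
\[
\sum_ie^{-\ell_i}v_iv_i^\top\preceq O(D)\sum_i\Pr[\cE_i]\,m_im_i^\top
\preceq O(D)\,\E z_bz_b^\top\preceq O(pe^{n_0\Delta})I .
\]
The last step holds because the eigenvalues in a run differ by a factor at most
$e^{n_0\Delta}$. So the $v_i$ form a dictionary $\cD'$ with lengths
$\ell_i+O(n_0\Delta)$. Since $p\le32\Gamma x_i^2$, these lengths are less than
$A'x_i^2/4$ for a suitable $A'$ of the stated size. Given $\cE_i$, reverse Markov
gives $\ip z{v_i}\ge x_i/2$ with probability at least $k^{-2}$, and then
$z\notin B(\cD',A')$.
\end{proof}

\begin{lemma}\label{lem:step}
Some triple $(\cD'',O(A'),\eta')$ is good up to $p$.
\end{lemma}
\begin{proof}
Say that $\cD'$ \emph{cuts} $z$ if $z\notin B(\cD',A')$. Let $\cN$ be a Euclidean
$k^{-2}$-net of the bad vectors, consisting of at most $k^{4d}$ bad vectors. By
Lemma~\ref{lem:frac} and the minimax theorem, there is a random dictionary that
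cuts each point of $\cN$ with probability at least $k^{-7}$. By sampling, there is a
list of $dk^9$ dictionaries such that each point of $\cN$ is cut by at least a
fraction $k^{-7}/2$ of the list. We must shorten this list.

Delete the atoms that cut no point of $\cN$. The others have $\ell\le k^4$ and
$|v|^2\ge k^{-4}$. Taking traces in the dictionary inequality, the set $\mathcal U$
of all remaining atoms satisfies $\log|\mathcal U|\le k^5$. By the dual Sudakov
inequality, $\cN$ has a $k^{-2}$-net $\cN'\subseteq\cN$ for the seminorm
$\max_{v\in\mathcal U}|\ip\cdot v|$ with $\log|\cN'|\le k^{O(1)}$. Sampling again,
$k^{O(1)}$ dictionaries from the list together cut all of $\cN'$.

Every bad $z$ is within $2k^{-2}$ of $\cN'$ in this seminorm, and all thresholds
$\sqrt{\ell/A'}$ exceed $1/k$. So $|\ip zv|>\frac12\sqrt{\ell/A'}$ for one of the
chosen atoms. Merge the chosen dictionaries and $\cD$ by
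Observation~\ref{obs:merge}. Then $B(\cD'',O(A'))$ is a subset of $B$ that contains
no bad vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By \eqref{eq:basic}, the triple $(\emptyset,1,1/28)$ is good up to $1/200$. We reach
$k^2$ after $n=O(\sqrt{\log k/\log\log k})$ applications of Lemma~\ref{lem:step}.
Throughout, $1/\eta\le28(160J)^n=\Gamma^{O(1)}$ and
$A\le2^{O(n)}\Gamma^{O(1)}=\Gamma^{O(1)}$, as we assumed.
\end{proof}

We use the theorem in the following form.

\begin{corollary}\label{cor:weak}
Let $\Phi,\cD,A,\eta$ be as in Theorem~\ref{thm:weak}, and let $|u|\le k$. There is
a multiset of signed atoms $(\pm v,\ell)$, of total length at most $A|u|^2$, such
that $a=\sum\pm\sqrt{\ell/A}\,v$ satisfies
\[
|u-a|^2\le(1-\eta/3)|u|^2+\Phi(u).
\]
\end{corollary}
\begin{proof}
Choose the multiset to minimize $|u-a|^2+\sum\ell/A$, and let $z=u-a$. Comparison
with the empty multiset gives $\sum\ell\le A|u|^2$ and $|z|\le|u|$. Adding one more
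atom does not help, so $z\in B(\cD,A)$. Comparison with keeping each atom
independently with probability $1/2$ gives $|z|\le|z+a/2|$. This rearranges to
$|a|^2\le2(|u|^2-|z|^2)$. Now
$\eta|z|^2\le\Phi(z)\le2\Phi(u)+2(|u|^2-|z|^2)$ by \eqref{eq:basic}, and the claim
follows.
\end{proof}

\section{From correlation to exact representation}\label{sec:exact}

We would like to subtract the approximation in Corollary~\ref{cor:weak} and
repeat. The difficulty is that the potential need not be small on the residual.
We fix this by also taking a gradient step, for a new potential whose background
$W$ is a random sample of the approximation built so far. The following class of
maps is closed under such steps, up to a negligible error.

\begin{definition}
A \emph{feature system} is a finite set $\cF$ with lengths $\ell(f)\ge\log k$,
together with sets $c(t)\subseteq\cF$ for $t\in S$, each of total length
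$\ell(c(t))\le k^2$. Let $P$ have independent Poisson coordinates with means
$e^{-m\ell(f)}$, where $m\ge1$. A map $e\colon S\to\R^d$ is \emph{$(m,K)$-regular}
if $e(t)=\E g(P+\one_{c(t)})$ for a function $g$ with
\[
\E g(P)=0,\qquad\Cov g(P)\preceq I,\qquad|D_fg|\le K\ \text{ for all }f\in\cF .
\]
\end{definition}

Regular maps may be highly nonlinear in the features. They still have cheap
representations.

\begin{lemma}\label{lem:cluster}
Let $e$ be $(m,K)$-regular with $K\le k^m$, and suppose $\ell(c(t))\le H$ for all
$t$. There is a dictionary $\cD$ such that each $e(t)$ is within distance $k^{-2}$
of a vector $x$ with $\|x\|_\cD\le O(\sqrt{mH})\,(|e(t)|+1/k)$.
\end{lemma}
\begin{proof}
All sets of features below have at most $k^2$ elements. Write
$e(c)=\E g(P+\one_c)$, and let $\zeta=k^{-10}$. A \emph{split} of $c$ is a partition
into nonempty sets $c',c''$ with
\[
|e(c)-e(c')-e(c'')|+|\ip{e(c')}{e(c'')}|\le\zeta .
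\]
A \emph{cluster} is a nonempty set that has no split. Split $c(t)$ repeatedly into
clusters $c_1,c_2,\dots$. There are fewer than $k^2$ splits. Each changes
$\sum_je(c_j)$ by at most $\zeta$, and increases $(\sum_j|e(c_j)|^2)^{1/2}$ by at
most $2\sqrt\zeta$.

Let $\cD$ consist of the atoms $(e(c)/|e(c)|,\ 60m\ell(c))$ for all clusters $c$
with $|e(c)|\ge\zeta$. Let $x$ be the sum of those $e(c_j)$ that have norm at least
$\zeta$. Then $|x-e(t)|\le k^{-2}$, and the bound on $\|x\|_\cD$ follows from
Cauchy--Schwarz. It remains to prove that $\cD$ is a dictionary.

We first count clusters. For a set $c'$, define the $\R^{d+1}$-valued function
\[
F_{c'}(n)=\bigl(g(n+\one_{c'})-g(n),\ \ip{e(c')}{g(n)}\bigr).
\]
Its covariance has trace at most $2k^4K^2$. Say that $h\ne\emptyset$ is
\emph{attached} to $c'$ if $|\hat F_{c'}(h)|>k^{-13|h|}$. By \eqref{eq:chaos}, the
sets attached to $c'$ satisfy $\sum_he^{-m\ell(h)}k^{-26|h|}\le2k^{4+2m}$. As
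$\ell(h)\ge|h|\log k$, this gives
\[
\sum_{h\text{ attached to }c'}e^{-34m\ell(h)}\le\tfrac12 .
\]
Let $c$ be a cluster, partitioned into nonempty sets $c',c''$. By \eqref{eq:chaos},
\[
\sum_{\emptyset\ne h\subseteq c''}\hat F_{c'}(h)
=\bigl(e(c)-e(c')-e(c''),\ \ip{e(c')}{e(c'')}\bigr).
\]
If no subset of $c''$ were attached to $c'$, this vector would have norm at most
$2k^{-11}$, and we would have a split. So $c$ can be grown from \emph{any} of its
elements by repeatedly adding a disjoint attached set. Summing a geometric series,
\begin{equation}\label{eq:count}
\sum_{\text{clusters }c\ni f}e^{-34m\ell(c)}\le2\qquad\text{for every }f\in\cF .
\end{equation}
Next, $e(c)e(c)^\top\preceq2^{|c|}\sum_{\emptyset\ne h\subseteq c}\hat g(h)\hat g(h)^\top$.
Substitute this into the sum in the dictionary inequality. By \eqref{eq:count},
the coefficient of $\hat g(h)\hat g(h)^\top$ is at most
\[
\sum_{\text{clusters }c\supseteq h}e^{-60m\ell(c)}\,k^{20}\,2^{|c|}\le e^{-m\ell(h)} .
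\]
By \eqref{eq:chaos}, the total is at most $\Cov g(P)\preceq I$.
\end{proof}

We are now ready to prove the structure theorem.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $A,\eta$ from Theorem~\ref{thm:weak}. Let $r_i^2=(1-\eta/25)^i$, $m_0=1$ and
$m_{i+1}=m_i+i+10$. We construct $(m_i,2^i)$-regular maps $e_i$, on growing feature
systems, such that $|t-e_i(t)|\le r_i$ for all $t\in S$. We start from $e_0=0$ with
no features, and stop at the first index $n$ with $r_n^2\le1/k$. Thus
$n=O(\eta^{-1}\log k)=\Gamma^{O(1)}$.

Suppose that $i<n$ and that $e_i$ is given by $g$ and $P$. Put
$s=60/(\eta r_i^2)\le k^2$.

\emph{(The potential)} Write $P=P'+P''$, where $P'$ has means
$e^{-m_{i+1}\ell(f)}$, and let $\bar g(\cdot)=\E g(\cdot+P'')$. Then
$e_i(t)=\E\bar g(P'+\one_{c(t)})$. Apply \eqref{eq:thin} with $\tau=k^{-i-10}$, both
to $g$ and to $g(\cdot+\one_{c(t)})-g$, which is bounded by $k^22^i$. This gives
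\begin{equation}\label{eq:fluct}
\Cov\bar g(P')\preceq k^{-10}I,\qquad
\E\bigl|\bar g(P'+\one_{c(t)})-\bar g(P')-e_i(t)\bigr|\le k^{-3}.
\end{equation}
Let $\Lambda,\Phi$ come from Proposition~\ref{prop:pot} with $W=-s\bar g(P')$, and
take a dictionary for $\Phi$ from Theorem~\ref{thm:weak}.

\emph{(Two updates)} Fix $t$, and put $b=t-e_i(t)$, $\phi=\Phi(-se_i(t))/s$ and
$y=\nabla\Phi(-se_i(t))$. By convexity, $s\ge\Phi(-st)\ge s\phi-s\ip yb$. Also
$|y|^2\le2s\phi$. Hence
\[
\Bigl|b-\frac y{2s}\Bigr|^2\le|b|^2+\frac1s-\frac\phi{2s}.
\]
Next, $u=sb/2$ is the midpoint of $st$ and $-se_i(t)$, so $\Phi(u)\le s(1+\phi)/2$.
Moreover $|u|^2\le900/(\eta r_i)^2\le k^2$. Corollary~\ref{cor:weak} gives a vector
$a=a(t)$ with
\[
\Bigl|b-\frac{2a}s\Bigr|^2\le\Bigl(1-\frac\eta3\Bigr)|b|^2+\frac{2(1+\phi)}s .
\]
We have no useful bound on $\phi$, but it cancels when we average the two updates
with weights $4/5$ and $1/5$:
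\begin{equation}\label{eq:progress}
\Bigl|b-\frac2{5s}(y+a)\Bigr|^2\le\Bigl(1-\frac\eta{15}\Bigr)r_i^2+\frac6{5s}
\le\Bigl(1-\frac\eta{22}\Bigr)r_i^2 .
\end{equation}

\emph{(Regularity)} Let $g_1(\cdot)=\E\nabla\Lambda(G-s\bar g(\cdot))$. At $P'$ it has
mean zero and covariance at most $20I$, and $|D_fg_1|\le2^is$. By \eqref{eq:fluct},
$\tilde y(t)=\E g_1(P'+\one_{c(t)})$ is within $sk^{-3}$ of $y$.

Introduce $k^2$ new features for each signed atom that is used by some $t$, each
with the length of that atom. Add to $c(t)$ as many of these copies as occur in
$a(t)$. Let $g_2$ be the centered affine function of the new coordinates with
$D_fg_2=\pm\sqrt{\ell/A}\,v$. It represents $a(t)$, and
$|D_fg_2|\le\max_t|u|\le\min\{s,k\}$. Since $m_{i+1}\ge11$, the dictionary
inequality bounds its covariance by $I$. The total length of $c(t)$ is now at most
\[
H_i=\sum_{j\le i}\frac{900A}{\eta^2r_j^2}=O\Bigl(\frac A{\eta^3r_i^2}\Bigr)\le k^2 .
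\]
Define $e_{i+1}=e_i+\frac2{5s}(\tilde y+a)$. The functions $\frac2{5s}(g_1+g_2)$ and
$\bar g+\frac2{5s}(g_1+g_2)$ show that $e_{i+1}-e_i$ and $e_{i+1}$ are both
$(m_{i+1},2^{i+1})$-regular. By \eqref{eq:progress},
$|t-e_{i+1}(t)|\le\sqrt{1-\eta/22}\,r_i+k^{-3}\le r_{i+1}$. This completes the
construction.

\emph{(Summing up)} Apply Lemma~\ref{lem:cluster} to each increment $e_{i+1}-e_i$,
whose values have norm at most $2r_i$. Up to an error $k^{-2}$, these values have
dictionary norm $O(\sqrt{m_{i+1}H_i}\,r_i)=\Gamma^{O(1)}$. What is left of each
$t\in S$ has Euclidean norm at most $r_n+nk^{-2}\le2/\sqrt k$. By
Remark~\ref{rem:union}, these $N$ leftovers have norm at most $2$ in one further
dictionary. We merge the $n+1$ dictionaries by Observation~\ref{obs:merge}.
\end{proof}

\section{Linear queries and volumes of polytopes}\label{sec:app}

For linear queries, the competing mechanism need not be additive. Here two
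histograms are neighbors if they differ by a standard basis vector. The reduction
below is essentially that of Bhaskara et al.~\cite{BDKT12}.

\begin{corollary}
Let $Q\in\R^{d\times N}$ and $\eps\le1$. Suppose that some $\eps$-DP mechanism $M$
has $\E|M(x)-Qx|^2\le V$ for all $x\in\Z_{\ge0}^N$. Then some infinitely divisible
noise addition mechanism for $Q$ is $\eps$-DP and has MSE at most $R(N)\,V$.
\end{corollary}
\begin{proof}
Let $Z_n=M(x)-Qx$ for $x$ uniform on $\{1,\dots,n\}^N$. For a column $t$ and a
continuous $\varphi$ with values in $[0,1]$, privacy gives
$\E\varphi(Z_n\pm t)\le e^\eps\E\varphi(Z_n)+O(1/n)$. The $Z_n$ have bounded second
moments, so a subsequence converges weakly. The limit $Z$ is $\eps$-DP for the
columns and has $\E|Z|^2\le V$. Apply Theorem~\ref{thm:main}.
\end{proof}

If $\sum_i\exp(-|a_i|^{-2})\le d$ and all $|a_i|\le1$, then the inequalities of
\v{S}id\'ak and Santal\'o give $\vol(\conv\{\pm a_i\})^{1/d}=O(1/d)$. This is
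Gluskin's argument~\cite{Glu89}. It turns out to be nearly the only reason for a
polytope to have small volume.

\begin{corollary}
Every full-dimensional symmetric polytope in $\R^d$ with at most $N$ vertices has a
linear image $K$ such that $\vol(K)^{1/d}\ge1/(d\,R(N))$ and
$K\subseteq\conv\{\pm a_i\}$, where $|a_i|\le1$ and $\sum_i\exp(-|a_i|^{-2})\le d$.
\end{corollary}
\begin{proof}
Let $K_0$ be the polytope. The noise with density proportional to
$e^{-\|x\|_{K_0}}$ is $1$-DP for its vertices. Its covariance is $(d+1)(d+2)$ times
that of the uniform measure on $K_0$. In the position where it is $I$, the slicing
theorem~\cite{KL25} gives $\vol(K_0)^{1/d}=\Omega(1/d)$. By
Theorem~\ref{thm:structure}, $\Gamma^{-O(1)}K_0\subseteq\conv\{\pm v/\sqrt\ell\}$.
Finally, $\sum e^{-\ell/|v|^2}\le\sum e^{-\ell}|v|^2\le d$.
\end{proof}

\section{Conclusion}

For $\eps\le1$, no workload separates distributed additive noise from central
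mechanisms by a power of $\log N$ in MSE. Moreover, the two most familiar divisible
distributions, the Gaussian and the discrete Laplace, already suffice. Designing a
nearly optimal mechanism comes down to choosing a covariance and a dictionary.

\subsection{Open questions}

We have not shown that any unbounded loss is necessary. The form of $R(N)$ comes
from Section~\ref{sec:weak}, where each induction step loses a factor $\log k$.

\begin{conjecture}
Theorem~\ref{thm:main} holds with an absolute constant in place of $R(N)$.
\end{conjecture}

Two further questions remain.
\begin{itemize}
\item By Carath\'eodory's theorem, $Nd$ atoms suffice in
Theorem~\ref{thm:structure}. Can they be found in polynomial time?
\item Does the theorem extend to the large $\eps$ regime of~\cite{HM25} with no loss
in $\eps$? There the error can decay exponentially, so even a constant factor in
$\eps$ is expensive.
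\end{itemize}

\appendix
\section{Appendix}\label{app}

\subsection{Deferred proof of Proposition~\ref{prop:pot}}

Let $L=\{y:|\ip yt|\le1\text{ for all }t\in S\}$, a symmetric convex body. The
Fisher information matrix of a density $\rho=\psi^2$ is
$4\int\nabla\psi\nabla\psi^\top$. We find a strongly log-concave density on $L$
with bounded Fisher information, and transport $G+W$ to it.

\emph{Step 1: a density on $L$.} Let $\sigma=4$, let $f$ be the density of
$Z+\sigma G$, and let $m(x)=\E[Z\mid Z+\sigma G=x]$. Then
$-\nabla\log f(x)=(x-m(x))/\sigma^2$. Since $|8\eps t|\le2\eps$,
Lemma~\ref{lem:score} gives $|\ip{\nabla\log f}t|\le9/64$ for $t\in S$. Hence
\[
Y(g)=-\sqrt2\sigma\,\E\nabla\log f\bigl(Z+\tfrac\sigma{\sqrt2}(g+G)\bigr)=g-V(g),
\qquad V(g)=\tfrac{\sqrt2}\sigma\,\E\,m\bigl(Z+\tfrac\sigma{\sqrt2}(g+G)\bigr),
\]
takes values in $L$. The matrix $\nabla V(g)$ is symmetric. By Gaussian integration
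by parts, $\nabla V(g)v=\frac{\sqrt2}\sigma\E[G\ip mv]$, with the same argument of
$m$. Now $\E\ip{m(Z+\sigma G)}v^2\le|v|^2$. So Jensen's and Bessel's inequalities
give, for a standard Gaussian $g$,
\[
\E\ip{V(g)}v^2\le|v|^2/8,\qquad\E|\nabla V(g)v|^2\le|v|^2/8 .
\]
Let $Y_*=\sum_{j\ge1}2^{-j}Y(G_j)\in L$, where the $G_j$ are independent standard
Gaussians. Then $\E Y_*Y_*^\top\preceq2I$. Given $v$, put $v_1=v$ and
$v_{j+1}=\nabla V(G_j)v_j$. For a test function $\varphi$, integration by parts in
$G_j$ gives
\[
\E\ip{\nabla\varphi(Y_*)}{v_j-v_{j+1}}=2^j\,\E[\varphi(Y_*)\ip{G_j}{v_j}].
\]
Summing over $j$ yields $\E\partial_v\varphi(Y_*)=\E[\varphi(Y_*)\xi]$, where
$\E\xi^2\le\sum_j4^j8^{1-j}|v|^2=8|v|^2$. So $Y_*$ has a density with Fisher
information at most $8I$. Its square root $\psi_*$ lies in $H_0^1(L)$, and
\[
\cM(\psi_*)\preceq10I,\qquad\text{where}\quad
\cM(\psi)=\int\bigl(4\nabla\psi\nabla\psi^\top+yy^\top\psi^2\bigr)\,dy .
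\]

\emph{Step 2: making it log-concave.} Minimizing Fisher information on a domain is
a ground state problem, a fact used for privacy in~\cite{FS19}. For
$\Sigma\succ0$, let $\lambda(\Sigma)$ be the minimum of $\tr(\Sigma\cM(\psi))$ over
$\psi\in H_0^1(L)$ with $\int\psi^2=1$. The positive minimizer $\psi_\Sigma$ is
unique, hence even, and it is smooth inside $L$. Writing
$\psi=e^{-|y|^2/4}\chi$ turns the objective into
$2\tr\Sigma+4\int\ip{\Sigma\nabla\chi}{\nabla\chi}e^{-|y|^2/2}$. So $\chi$ is the
principal eigenfunction of the Ornstein--Uhlenbeck semigroup
\[
P_\tau\chi(y)=\E\,\chi\bigl(e^{-\tau\Sigma}y+(I-e^{-2\tau\Sigma})^{1/2}G\bigr)
\]
killed outside $L$. The killed semigroup is $\lim_n(\one_LP_{\tau/n})^n$, which
preserves log-concavity by Pr\'ekopa's theorem. Applying it to $\one_L$ and letting
$\tau\to\infty$ shows that $\chi$ is log-concave. This argument is due to Brascamp
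and Lieb~\cite{BL76}; see also~\cite{CQS26}.

The lowest eigenvalue is simple, so $\lambda$ is differentiable with gradient
$\cM(\psi_\Sigma)$. Let $\Sigma$ maximize $\lambda$ on
$\{\Sigma\succeq I/(2d),\ \tr\Sigma=1\}$. Then
$\tr(\Sigma'\cM(\psi_\Sigma))\le\lambda(\Sigma)\le10$ for every $\Sigma'$ in this
set. Taking $\Sigma'=I/(2d)+vv^\top/2$ for unit vectors $v$ gives
$\cM(\psi_\Sigma)\preceq20I$. Put $\rho=\psi_\Sigma^2$.

\emph{Step 3: transport.} Caffarelli's contraction theorem~\cite{Caf00,CP23} states
that the Brenier map from $e^{-U_1}$ to $e^{-U_2}$ is $1$-Lipschitz if
$\nabla^2U_1\preceq I$ and $U_2-|y|^2/2$ is convex. Here $U_2$ may take the value
$+\infty$. The theorem applies to the law of $G+W$ and to $\rho$. Let
$\nabla\Lambda$ be this map. Both densities are smooth and positive on their open
convex domains, so $\nabla\Lambda$ is a diffeomorphism onto the interior of
$L$~\cite{CF19}.

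The vector $\nabla\Lambda(G+W)$ has law $\rho$, so it has mean zero and covariance
at most $20I$. Since $\nabla\Lambda\in L$, we have $\Phi(st)\le|s|$. The function
$\E\Lambda(\cdot+W)$ is convex with $1$-Lipschitz gradient. It remains to bound
$\nabla^2\Phi(0)=\E\nabla^2\Lambda(G+W)$ from below.

Let $\Lambda^*$ be the Legendre transform and let $v$ be a unit vector. Along lines
parallel to $v$, the density $\rho$ is unimodal and vanishes outside $L$.
Integrating over its superlevel intervals gives
\[
\int\partial_{vv}\Lambda^*\,\rho\le\int|\partial_v\Lambda^*|\,|\partial_v\rho|
\le\bigl(20\,\E\ip{G+W}v^2\bigr)^{1/2}\le7 .
\]
Thus $\E[\nabla^2\Lambda(G+W)^{-1}]\preceq7I$. Matrix inversion is operator convex,
so $\nabla^2\Phi(0)\succeq I/7$. \qed

\subsection{Deferred proof of Lemma~\ref{lem:hermite}}

Let $F=\nabla\Lambda(G)$. It is centered, and $\Cov F\preceq I$ by the Gaussian
Poincar\'e inequality. For $\mathsf e_x=\exp(\ip xG-|x|^2/2)$ we have
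$\nabla\Phi(x)=\E_G[F\mathsf e_x]$ and
$\E_G[\mathsf e_x\mathsf e_{x'}]=e^{\ip x{x'}}$. Below, primes on random vectors
denote independent copies.

(a) The expectation in the statement equals
$\int_0^1\E\ip h{\nabla\Phi(sh+b)-\nabla\Phi(sh)}\,ds$. Let $C=\E hh^\top$, with
pseudo-inverse $C^+$. By Cauchy--Schwarz in $G$, the square of the integrand is at
most
\[
\E|C^{1/2}F|^2\cdot\E\Bigl[\ip h{C^+h'}\,e^{s^2\ip h{h'}}\bigl(e^{\ip b{b'}}-1\bigr)\Bigr]
\le pe^p\,\E\bigl[|\ip h{C^+h'}|\,|\ip b{b'}|\bigr].
\]
Now use $\E\ip h{C^+h'}^2\le D$ and $\E\ip b{b'}^2\le\lambda p$.

(b) Let $\Psi(x)=\Phi(x)-\frac12\ip x{\nabla^2\Phi(0)x}$. It suffices to show that
$|\E\Psi(w)|\le1/k$. We have $|\Psi(x)|\le|x|^2$ and
$\nabla\Psi(x)=\E_G[F(\mathsf e_x-1-\ip xG)]$.

Let $w_i$ be the component of $w$ in the eigenspaces of $\E ww^\top$ with
eigenvalues in $(2^{-i-1}p,2^{-i}p]$. Their total dimension is
$d_i\le\min\{2^{i+1},D\}$. Put $x_i=\sum_{j\ge i}w_j$. Then
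$|\E\Psi(x_{3k})|\le e^k8^{-k}p$.

For $i<3k$ and $s\in[0,1]$, let $x=x_{i+1}+sw_i$. Cauchy--Schwarz in $G$ gives
\[
\bigl(\E\ip{w_i}{\nabla\Psi(x)}\bigr)^2
\le d_i\,\E\Bigl[|\ip{w_i}{w_i'}|\bigl(e^{\ip x{x'}}-1-\ip x{x'}\bigr)\Bigr].
\]
We have $\ip x{x'}=\ip w{Mw'}$ for a fixed contraction $M$. So by hypothesis,
$|\ip x{x'}|\le k^{-18}$ outside an event of probability at most
$e^{-p}k^{-20}/D$. That event contributes at most $pk^{-20}$ to the right side. Both
$\ip{w_i}{w_i'}$ and $\ip x{x'}$ have second moment at most $2^{-i}p^2$, so the rest
contributes at most $d_ik^{-18}2^{-i}p^2\le2k^{-12}$. Integrating over $s$ gives
$|\E\Psi(x_i)-\E\Psi(x_{i+1})|\le2k^{-6}$. Summing over $i<3k$ completes the proof.
\qed

\end{document}
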